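# The Sample Complexity of Learning Time-Decaying Influence from Cascade Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-varying independent cascade (TV-IC) and linear threshold (TV-LT) models, an edge loses power as the cascade ages. Influence maximization is tractable in both models when the parameters are known. We ask how much data is needed when they are not. We consider directed $n$-vertex networks in discrete time with a polynomial horizon, and logs that record only activation times and whose seed sets are fixed in advance. For TV-IC, predicting the cascade distribution of every set of at most $k\ge2$ seeds takes $n^{\Theta(\min\{k,\log n\})}$ cascades in the worst case. For TV-LT, polynomially many cascades with at most three seeds suffice, whereas two seeds do not. The algorithms make no assumption on the graph or on the shape of the decay, and they extend to continuous time for delay densities of bounded variation. We also consider choosing $k$ seeds under TV-IC after observing only cascades with at most $r$ seeds. When $n$ is sufficiently large in terms of $k$ and $r$, the optimal approximation ratio is $\Theta(\min\{1,r^2/k\})$.

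## 1 Introduction

The *influence maximization problem* [11] asks for $k$ seed vertices that activate as many vertices of a social network as possible in expectation. The standard independent cascade (IC) and linear threshold (LT) models give each edge a fixed power. Ohsaka, Yamaguchi, Kakimura and Kawarabayashi [16] observed that on Digg this power falls quickly as a story ages. They introduced the *time-varying* models TV-IC and TV-LT, in which it is a nonincreasing function of the time since the launch. They proved submodularity and gave scalable algorithms. These algorithms take the edge functions as input, and learning the functions from cascade logs is the first problem that their paper leaves open.

Two features of this problem are absent from the standard models.

*Fresh and Stale Influence.* In the standard IC model, we measure an edge $(u,v)$ by seeding $u$ and watching $v$ for one step. Under time decay, this measures only the power of a fresh message. A stale message must reach $u$ through other vertices, which may activate many in-neighbors of $v$ at once. The log then shows only their combined effect.

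*Extrapolation in the Seed Set.* A logged cascade often has one source or a few, whereas a campaign has many. A model may fit every logged cascade and still mispredict the campaign. The useful goal is therefore to predict the cascades of *all* seed sets of size at most $k$.

In this paper, we determine the cost of this goal up to a constant factor in the exponent. The two models behave alike for optimization, but they turn out to be very different for learning.

### 1.1 Contributions

Unless stated otherwise, time is discrete, the horizon is polynomial in $n$, and logs contain only activation times. Lower bounds are for worst-case directed networks.

- **Learning the TV-IC model (Sect. 3):** For $k\ge 2$ and constant accuracy, $n^{\Theta(\min\{k,\log n\})}$ cascades are necessary and sufficient if their seed sets are fixed in advance. The algorithm runs in time polynomial in this number. Even with unlimited adaptive experiments, $\Theta(\min\{k,\log n\})$ simultaneous seeds are required. The lower bounds hold with unit delays and two time steps.
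- **Learning the TV-LT model (Sect. 4):** Polynomially many cascades with at most three seeds suffice to predict every seed set, in polynomial time. Three cannot be replaced by two.
- **Influence maximization from logs (Sect. 5):** From cascades with at most $r$ seeds, a greedy algorithm attains the ratio $(1-e^{-r^2/(4k)})(1-1/e-\epsilon)$ in both models. For TV-IC and sufficiently large $n$, no algorithm exceeds $17r^2/k$. For large $k$ up to a small power of $n$, the log length needed for a constant ratio below $1-1/e$ lies between $n^{\Omega(\min\{\sqrt k,\ \log n/\log\log n\})}$ and $n^{O(\min\{\sqrt k,\ \log n\})}$.
- **Other kinds of logs (Sect. 6):** The learning algorithms extend to continuous time for delay densities of bounded variation. If the log also records who activated whom, polynomially many single-seed cascades suffice for TV-IC.

## 2 Related Work

Kempe et al. [11] showed that the greedy algorithm [14] gives a $(1-1/e-\epsilon)$-approximation in the IC and LT models. Reverse influence sets [3, 19] make this approach scalable. Ohsaka et al. [16] extended both results to time decay, and our Lemma 1 is a version of their coupling argument.

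Learning diffusion models from timestamps has been studied both empirically [8, 9] and with sample complexity guarantees [1, 5, 15]. In those guarantees, the transmission law of an edge does not depend on the age of the cascade. Narasimhan et al. [13] studied prediction for seed sets drawn from the training distribution. Such guarantees do not in general allow optimization, as Balkanski et al. [2] showed.

The closest work is that of Chen et al. [4]. For the standard IC and LT models with independently sampled seeds, and under mild conditions, they learn the parameters and maximize influence from polynomially many cascades. Their algorithms use only the first step of each cascade. We show that polynomial learnability survives time decay in the LT model, using later steps, and fails in the IC model.

Our proofs draw on work on inclusion–exclusion. Linial and Nisan [12] and Kahn et al. [10] showed, using Chebyshev polynomials, that intersections of about $\sqrt k$ sets are necessary and sufficient to approximate a union of $k$ sets. Section 5 adapts their method from estimation to optimization, where a good solution must also be hidden among many alternatives. For general monotone submodular functions, Downie et al. [6] showed that the values of sets of size at most $r$ give a ratio of at most $r/k$.

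Quasi-polynomial formulas for sparse set systems appear in Goaoc et al. [7] and in the partial identification method of Wigderson and Yehudayoff [20]. The halving argument in Lemma 3 follows the idea of the latter. The use of even and odd subsets in Sect. 3.5 is also classical.

## 3 Learning the Time-Varying IC Model

### 3.1 Model and Problem Definition

Let $V$ be a set of $n\ge2$ vertices, $k\le n$ a budget, and $T$ a horizon. Put $\mathbb T=\{0,1,\dots,T,\infty\}$, where $\infty$ means "not activated by time $T$". We write $\log$ for $\log_2$ and $d_{\rm TV}$ for total variation distance.

In the *TV-IC model* [16], each ordered pair $e=(u,v)$ has a delay distribution $f_e$ on $\{1,2,\dots\}$ and a nonincreasing function $p_e$ with values in $[0,1]$. Non-edges have $p_e\equiv0$. Seeds are active at time $0$. If $u$ is activated at time $i$, its single attempt on $v$ arrives at time $j$ with probability $f_e(j-i)$, and then succeeds with probability $p_e(j)$. Attempts are independent, and a vertex is activated by its first successful arrival.

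A *cascade* is the vector $x\in\mathbb T^V$ of activation times. We write $\mathcal D_S$ for its law under the seed set $S$, and $\sigma(S)$ for the expected number of activated vertices.

An attempt sent at time $i$ has succeeded by time $t$ with probability
$$K_{uv}(i,t)=\sum_{d=1}^{t-i}f_{uv}(d)\,p_{uv}(i+d).\tag{1}$$
This quantity lies in $[0,1]$, vanishes for $i\ge t$, is nondecreasing in $t$, and is nonincreasing in $i$. The last property is where time decay is used. We call any array with these four properties a *kernel*.

For a kernel $K$ and $x\in\mathbb T^V$, let $P_v(\cdot\mid x)$ be the distribution on $\{1,\dots,T,\infty\}$ with distribution function
$$F_v(t\mid x)=1-\prod_{u\ne v}\bigl(1-K_{uv}(x_u,t)\bigr).\tag{2}$$
Note that $F_v(t\mid x)$ depends only on the activations before time $t$. By induction on time, the cascade equals $x$ exactly when the activation rule of every non-seed $v$, applied to $x$, returns $x_v$. These rules use independent randomness. Hence, for every $x$ whose zero set is $S$,
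$$\mathcal D_S(x)=\prod_{v\notin S}P_v(x_v\mid x).\tag{3}$$
Every kernel defines a diffusion process through (3). Our learning algorithm outputs a kernel, and does not factor it into $p_e$ and $f_e$.

**Definition 1.** An algorithm *$(k,\epsilon)$-learns* a model if, on every instance, with probability at least $1-\epsilon$ it outputs a description of laws $\hat{\mathcal D}_S$ such that $d_{\rm TV}(\mathcal D_S,\hat{\mathcal D}_S)\le\epsilon$ for all $|S|\le k$.

The algorithm knows $V$, $T$ and $k$, but not the edges. We consider two kinds of data.

- A *log* of length $N$ consists of $N$ independently run cascades. Their seed sets may have any sizes and any joint distribution, but they are chosen before anything about the instance is observed.
- In *$r$-seed experiments*, the algorithm adaptively requests any number of cascades, each with at most $r$ seeds.

### 3.2 Examples

**Example 1 (No decay).** With unit delays and constant $p_e$, the seed set $\{u\}$ activates $v$ at time $1$ with probability $p_{uv}$. Estimating each of these probabilities within $\epsilon/n^2$ suffices to $(n,\epsilon)$-learn the model. Thus a single-seed log of polynomial length is enough.

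**Example 2 (Relay blocks).** Let $C$ be a set of *candidate* vertices with no in-edges. Let $\mathcal R$ be a family of subsets of $C$ with weights $\mu(R)\ge0$, and write
$$\mu[J]=\sum_{R:\,R\cap J\neq\emptyset}\mu(R).$$
A *block* over $C$ consists of a *relay* $u_R$ for each $R\in\mathcal R$, together with some *targets*. Each $s\in R$ has an edge to $u_R$ with $p\equiv1$. Each $u_R$ has an edge to every target of the block, with $p(t)=1$ for $t\le1$ and $p(t)=1-e^{-\mu(R)}$ for $t\ge2$. All delays are $1$.

If a seed set $A$ contains a relay of the block, all its targets are active by time $1$. Otherwise, each target still inactive after time $1$ is activated at time $2$, independently, with probability $1-e^{-\mu[A\cap C]}$. Thus the cascade depends on the weights only through $\mu[A\cap C]$.

### 3.3 Sample Complexity

The following two theorems are the main results of this section.

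**Theorem 1.** *Let $r=\min\{k,\lfloor2\log n\rfloor\}$. The TV-IC model can be $(k,\epsilon)$-learned from a log whose seed sets have size at most $r$. The length of the log and the running time are polynomial in $n^r$, $T$ and $1/\epsilon$.*

**Theorem 2.** *Let $n$ be sufficiently large, $T\ge2$, and $1\le r\le\min\{k-1,(\log n)/20\}$. No algorithm $(k,1/4)$-learns the TV-IC model from $r$-seed experiments, or from a log of length at most $n^{r/2}$. This holds even when all delays are $1$.*

Theorem 1 also applies to passively collected cascades, provided that every set of size at most $r$ is the seed set with probability $n^{-O(r)}$. An example is seeding each vertex independently with probability $1/n$. One simply waits for the required seed sets to appear.

We first describe the proof idea. The kernel entering a vertex $v$ can be fitted to small seed sets by convex optimization. It need not be identifiable, so we show directly that any good fit extrapolates. Fix the randomness outside $v$. For each other vertex $u$, the sets of seeds that reach $u$ by time $0,1,2,\dots$ form a chain. Hence at most $n^2$ distinct sets occur, and on so small a family inclusion–exclusion can be shortened to order $2\log n$. The resulting formula depends on unobserved randomness, but it is needed only in the analysis.

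### 3.4 Proof of Theorem 1

We begin by placing all seed sets on one probability space.

**Lemma 1.** *For every kernel there are jointly distributed cascades $x^S\sim\mathcal D_S$, $S\subseteq V$, such that $x_u^S=\min_{s\in S}x_u^{\{s\}}$ for all $u$.*

*Proof.* Draw independent uniform numbers $\theta_{uv}\in(0,1]$. Set $\varphi_{uv}(i)=\min\{t\le T:K_{uv}(i,t)\ge\theta_{uv}\}$, where $\min\emptyset=\infty$. These maps are nondecreasing, and $\varphi_{uv}(i)>i$ for finite $i$. Hence the equations
$$x_v=0\quad(v\in S),\qquad x_v=\min_u\varphi_{uv}(x_u)\quad(v\notin S)\tag{4}$$
have a unique solution $x^S$. For fixed $x$, the variables $\min_u\varphi_{uv}(x_u)$ are independent over $v$ and have laws $P_v(\cdot\mid x)$. So $x^S$ has the law (3). Nondecreasing maps commute with minima, so the coordinatewise minimum of $x^I$ and $x^J$ solves (4) for $I\cup J$. ∎

Fix a vertex $v$. For $J\subseteq V\setminus\{v\}$, let $y^J$ be the solution of (4) for the seed set $J$ with $v$ deleted. Again $y^J=\min_{s\in J}y^{\{s\}}$. These vectors are independent of the maps entering $v$.

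Deleting $v$ changes nothing before $v$ is activated. This has two consequences:

1. Given $y^J$, the time $x_v^J=\min_u\varphi_{uv}(y^J_u)$ has law $P_v(\cdot\mid y^J)$.
2. For any other kernel $\hat K$, we have $\hat P_v(x^J_v\mid x^J)=\hat P_v(x^J_v\mid y^J)$.

Hats always refer to $\hat K$, while $y^J$ is always generated by the true kernel. Define
$$\mathrm{err}_v(J)=\mathbb E\;d_{\rm TV}\bigl(P_v(\cdot\mid y^J),\hat P_v(\cdot\mid y^J)\bigr).$$

**Lemma 2.** $d_{\rm TV}(\mathcal D_S,\hat{\mathcal D}_S)\le\sum_{v\notin S}\mathrm{err}_v(S)$.

*Proof.* Let $x\sim\mathcal D_S$ and $\rho_v=\hat P_v(x_v\mid x)/P_v(x_v\mid x)$. By (3), the distance equals $\mathbb E(1-\prod_v\rho_v)_+$, which is at most $\sum_v\mathbb E(1-\rho_v)_+$. By the two facts above, $\mathbb E(1-\rho_v)_+=\mathrm{err}_v(S)$. ∎

For the next two lemmas, fix $v$ and an outcome of the maps.

**Definition 2.** An *$(r,W)$-expansion* of $S\subseteq V\setminus\{v\}$ consists of real numbers $c_J$, for $J\subseteq S$ with $1\le|J|\le r$, such that $\sum_J|c_J|\le W$ and
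$$g(y_u^S)=\sum_Jc_J\,g(y_u^J)$$
for every $u\ne v$ and every $g:\mathbb T\to\mathbb R$ with $g(\infty)=0$.

**Lemma 3.** *For $r$ as in Theorem 1, every $S$ with $|S|\le k$ has an $(r,(5k)^r)$-expansion.*

*Proof.* The case $|S|\le r$ is trivial, so assume $r=\lfloor2\log n\rfloor$.

We first prove a claim by induction on $\ell$. If $Z\subseteq\{0,1\}^S$ and $|Z|<2^{\ell+1}$, then every $\psi:Z\to[-1,1]$ agrees on $Z$ with a multilinear polynomial of degree at most $\ell$ whose coefficients have absolute sum at most $(5k)^\ell$.

For $\ell=0$, a constant suffices. For $\ell\geq 1$, let $z^*$ be a coordinatewise majority vector of $Z$, and put $\psi(z^*)=0$ if $z^*\notin Z$. On $Z$,
$$\psi(z)=\psi(z^*)+\sum_{s\in S}\mathbf 1[z_s\ne z_s^*]\,\psi_s(z),\qquad\text{where }\ \psi_s(z)=\frac{\psi(z)-\psi(z^*)}{\|z-z^*\|_1}.$$
The function $\psi_s$ is needed only on $\{z\in Z:z_s\ne z^*_s\}$. This set has fewer than $2^\ell$ points, and $|\psi_s|\le2$ on it. Each indicator is $z_s$ or $1-z_s$. Induction gives degree at most $\ell$ and coefficient sum at most $1+4k(5k)^{\ell-1}\le(5k)^\ell$. Replacing $z_s^2$ by $z_s$ increases neither, and the claim follows.

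By linearity, it suffices to verify Definition 2 for $g=\mathbf 1[\,\cdot\le i]$ with $i$ finite. Let $R_{u,i}=\{s\in S:y_u^{\{s\}}\le i\}$, so that $g(y_u^J)=\mathbf 1[J\cap R_{u,i}\ne\emptyset]$. For each $u$ these sets form a chain. Together with $\emptyset$, there are therefore at most $(n-1)k+1\le n^2<2^{r+1}$ of them.

Encode each such set $R$ by $z_s=\mathbf 1[s\notin R]$. The claim gives
$$\mathbf 1[R\ne\emptyset]=\sum_{|J|\le r}a_J\,\mathbf 1[J\cap R=\emptyset],\qquad\sum_J|a_J|\le(5k)^r.$$
Taking $R=\emptyset$ shows that $\sum_Ja_J=0$. Hence $c_J=-a_J$ for $J\ne\emptyset$ is the required expansion. ∎

Expansions apply to logarithms of survival probabilities, which may be huge or infinite. The next lemma uses monotonicity to handle this, with no loss depending on $T$.

**Lemma 4.** *Suppose that every subset of $S$ has an $(r,W)$-expansion, where $W\ge1$. Suppose that $d_{\rm TV}(P_v(\cdot\mid y^J),\hat P_v(\cdot\mid y^J))\le\delta$ for all $J\subseteq S$ with $|J|\le r$. Then the same distance for $S$ is at most $9(W\delta)^{1/3}$.*

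*Proof.* Put $\gamma=(W\delta)^{1/3}$. We may assume $0<\gamma\le1/9$, since the case $\delta=0$ follows by taking a limit. Note that $\delta\le\gamma^3$. Call $J$ *small* if $|J|\le r$.

Let $H_t(J)=1-F_v(t\mid y^J)$. By (2), $H_t(J)$ is nonincreasing in $t$ and in $J$, and $H_t(I\cup J)\ge H_t(I)H_t(J)$. If $S'\subseteq S$ and $H_t(\{s\})>0$ for all $s\in S'$, an expansion of $S'$ gives
$$\ln H_t(S')=\sum_Jc_J\ln H_t(J).\tag{5}$$
All of this also holds for $\hat H$, with the same coefficients. Let $t^*$ be the first $t\le T$ with $H_t(S)<\gamma$, or $T+1$ if there is none.

*Times before $t^*$.* For small $J\subseteq S$ and $1\le t<t^*$, we have $H_t(J)\ge\gamma$ and $\hat H_t(J)\ge\gamma/2$. Write $P(t)=P_v(t\mid y^J)$ and
$$\lambda_t(J)=\ln\frac{H_{t-1}(J)}{H_t(J)}=\ln\Bigl(1+\frac{P(t)}{H_t(J)}\Bigr).$$
Then
$$|\lambda_t(J)-\hat\lambda_t(J)|\le\Bigl|\frac{P(t)}{H_t(J)}-\frac{\hat P(t)}{\hat H_t(J)}\Bigr|\le\frac{2|P(t)-\hat P(t)|}{\gamma}+\frac{2\delta P(t)}{\gamma^2}.$$
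The sum over $t<t^*$ is at most $6\delta/\gamma^2$. By (5),
$$\sum_{t<t^*}|\lambda_t(S)-\hat\lambda_t(S)|\le6W\delta/\gamma^2=6\gamma.$$
The conditional probability of activation at step $t$ is $1-e^{-\lambda_t}$. So the two laws for $S$ can be coupled, step by step, to agree on all steps before $t^*$ except with probability $6\gamma$. This finishes the case $t^*=T+1$.

*Times after $t^*$.* Otherwise, take an inclusion-minimal $S'\subseteq S$ with $H_{t^*}(S')<\gamma$. It is nonempty. If $|S'|=1$, then $\hat H_{t^*}(S')\le\gamma+\delta\le2\gamma$.

If $|S'|>1$, splitting $S'$ into two proper subsets shows that $H_{t^*}(S')\ge\gamma^2$. Every small $J\subseteq S'$ then has $H_{t^*}(J)\ge\gamma^2$ and $\hat H_{t^*}(J)\ge\gamma^2/2$, so their logarithms differ by at most $2\delta/\gamma^2$. By (5), $\hat H_{t^*}(S')\le\gamma e^{2\gamma}\le2\gamma$.

In both cases $\hat H_{t^*}(S)\le2\gamma$. The coupled times can differ only if they disagree before $t^*$ or one of them exceeds $t^*$. This has probability at most $6\gamma+\gamma+2\gamma$. ∎

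It remains to fit the small seed sets. Let $\mathcal J_v$ be the family of nonempty subsets of $V\setminus\{v\}$ of size at most $r$. Then $|\mathcal J_v|\le n^r$.

**Lemma 5.** *Let $0<\eta\le1/2$. From $\mathrm{poly}(n,T,1/\eta)$ cascades with independent uniform seed sets $J\in\mathcal J_v$, one can compute in polynomial time kernel entries $(\hat K_{uv})_u$ such that*
$$\mathbb E\,\mathrm{err}_v(J)=O\bigl(\sqrt{n\eta\ln(T/\eta)}\bigr).$$
*The expectation is over the data and a fresh uniform $J$. The bound still holds if the cascades from each $J$ are drawn from a law within distance $\eta$ of $\mathcal D_J$.*

*Proof.* Use the parameters $w_u(i,t)=-\ln(1-\hat K_{uv}(i,t))$. Restrict them to the polytope defined by the kernel conditions and $0\le w\le\ln(1/\eta)$. Let $P_w$ be the resulting law (2).

Let $w^*$ consist of the true parameters, truncated at $\ln(1/\eta)$. The laws $P_v$ and $P_{w^*}$ agree until the first step at which truncation matters, and both put mass at most $\eta$ after that step. So they are within distance $\eta$.

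Let $\tilde P_w$ be obtained from $P_w$ by also activating $v$ spontaneously at each step with probability $1-e^{-\beta}$, where $\beta=\eta/T$. This changes the law by at most $\eta$. Put $\Lambda_t=\sum_uw_u(x_u,t)$. The loss $-\ln\tilde P_w(x_v\mid x)$ equals
$$\Lambda_{t-1}+\beta(t-1)-\ln\bigl(1-e^{-(\Lambda_t-\Lambda_{t-1}+\beta)}\bigr)$$
if $x_v=t\le T$, and $\Lambda_T+\eta$ if $x_v=\infty$. It is convex in $w$, takes values in $[0,B]$ with $B=O(n\ln(T/\eta))$, and has partial derivatives $O(T/\eta)$.

We use the following standard fact [17, Ch. 14]. For convex losses with gradient norm at most $G$ on a closed convex set of diameter $D$, the average of $N$ iterates of projected stochastic gradient descent has expected excess risk at most $GD/\sqrt N$. Here each projection is a convex quadratic program. So polynomially many steps give $\hat w$ with expected excess risk at most $\eta$.

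By the two facts preceding Lemma 2, the risk of every $w$ is within $3\eta B$ of
$$\mathbb E\bigl[-\ln\tilde P_w(t\mid y^J)\bigr],\qquad t\sim\tilde P_{w^*}(\cdot\mid y^J).$$
This allows $2\eta$ for replacing $P_v$ by $\tilde P_{w^*}$, and $\eta$ for perturbed data. Comparing $\hat w$ with $w^*$ gives
$$\mathbb E\,\mathrm{KL}\bigl(\tilde P_{w^*}(\cdot\mid y^J)\,\big\|\,\tilde P_{\hat w}(\cdot\mid y^J)\bigr)\le\eta+6\eta B.$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{err}_v(J)\le3\eta+\sqrt{\eta+6\eta B}$. ∎

We now complete the proof of Theorem 1. Apply Lemma 5 to every vertex, and output the resulting kernel. Put $W=(5k)^r$. In Lemma 4, take for $\delta$ the sum of the distances over $J\in\mathcal J_v$. Lemmas 2–4 and Jensen's inequality give
$$\max_{|S|\le k}d_{\rm TV}(\mathcal D_S,\hat{\mathcal D}_S)\le9\sum_v\Bigl(W\sum_{J\in\mathcal J_v}\mathrm{err}_v(J)\Bigr)^{1/3}.\tag{6}$$
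By Lemma 5, the expectation of the right-hand side is at most $\epsilon^2$ once
$$\eta\ln(T/\eta)\le(\epsilon/n^r)^{c_0},\tag{7}$$
where $c_0$ is an absolute constant. This can be met with $1/\eta$ polynomial in $n^r$, $1/\epsilon$ and $\log T$. Markov's inequality finishes the proof. ∎

### 3.5 Proof of Theorem 2

The next lemma shows that whatever is hidden from $r$ seeds can also be hidden from any short log, whatever the sizes of its seed sets.

**Lemma 6.** *Let $n$ be sufficiently large and $1\le r\le\log n$. Consider finitely many instances built from the same candidates and blocks, on at most $n^{1/8}$ vertices, and differing only in their weights. Suppose that in every block the values $\mu[J]$, $|J|\le r$, are the same in all instances.*

*Add dummy vertices to reach $n$ vertices. Give each dummy an edge to every target, with unit delay and constant probability $n^{-1/4}$. Label the vertices by a common uniformly random permutation. Then:*

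1. *$r$-seed experiments have the same law in all instances;*
2. *logs of length at most $n^{r/2}$ can be coupled to coincide in all instances with probability at least $1-n^{-1/2}$.*

*Proof.* Couple the instances to agree up to time $1$. By Example 2, they can also be coupled to agree at time $2$ if the seed set contains at most $r$ candidates, or if all targets are active by time $1$. Nothing happens later. This proves the first statement.

Consider a seed set $A$ of the log. If $|A|\le n^{3/8}$, the probability over the labeling that it contains $r+1$ candidates is at most
$$\bigl(n^{1/8}\,|A|/n\bigr)^{r+1}\le n^{-(r+1)/2}.$$
If $|A|>n^{3/8}$, it contains at least $n^{3/8}/2$ dummies. Some target then remains inactive after time $1$ with probability at most $n\exp(-n^{1/8}/2)\le n^{-(r+1)/2}$. A union bound over the log proves the second statement. ∎

To prove Theorem 2, take $r+1$ candidates and one block, in which $\mathcal R$ consists of all subsets of $C$ and there are $80\cdot4^r$ targets. This uses $O(n^{1/10})$ vertices.

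Let $\mu_0$ give weight $2^{-r}$ to each even subset and $0$ to each odd subset, and let $\mu_1$ do the reverse. For $J\subsetneq C$, both give $\mu[J]=1-2^{-|J|}$, so Lemma 6 applies. However, $\mu_0[C]=1-2^{-r}$ and $\mu_1[C]=1$.

Under the seed set $C$, which has size at most $k$, the activation probabilities of a target thus differ by at least $2^{-r}/e$. By Hoeffding's inequality, counting the active targets identifies the instance with error at most $\exp(-40/e^2)<0.005$. So the two laws $\mathcal D_C$ are at distance at least $0.99$, and no output is within $1/4$ of both. Averaged over the instance and the labeling, the success probability is at most $1/2+n^{-1/2}<3/4$. ∎

## 4 Learning the Time-Varying LT Model

In the *TV-LT model* [16], each edge has a delay distribution $f_e$ and a nonincreasing weight function $q_e\ge0$, with $\sum_uq_{uv}(0)\le1$. An arrival on $e$ at time $t$ contributes $q_e(t)$. A vertex is activated once its contributions exceed its threshold, which is uniform on $[0,1]$. All delays and thresholds are independent.

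Define $K$ by (1) with $q$ in place of $p$. An *LT kernel* is a kernel with $\sum_uK_{uv}(0,T)\le1$ for all $v$. Averaging over the threshold and the delays shows that (3) holds with (2) replaced by
$$F_v(t\mid x)=\sum_{u\ne v}K_{uv}(x_u,t).\tag{8}$$

**Theorem 3.** *The TV-LT model can be $(n,\epsilon)$-learned from a log whose seed sets have size at most three. The length of the log and the running time are polynomial in $n$, $T$ and $1/\epsilon$. For $n\ge4$, $T\ge3$ and $\epsilon<1/24$, the model cannot be $(3,\epsilon)$-learned from $2$-seed experiments.*

The negative part follows from the next example, padded with isolated vertices.

**Example 3 (Two seeds are not enough).** Take a cycle $a\to b\to c\to a$ with unit delays and weights $1$, and an edge from each of $a,b,c$ to a fourth vertex $v$. The delay of $(a,v)$ is uniform on $\{1,3\}$, and the delays of $(b,v)$ and $(c,v)$ equal $2$. These three edges have weight $1/3$ at times $t\le2$ and weight $0$ at times $t\ge4$. At time $3$, their weights are $(1/6,1/6,1/6)$ in one instance and $(1/3,1/12,1/12)$ in the other.

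The instances can differ only if the cycle contains a seed and $v$ is not a seed. In that case the cycle is fully active by time $2$, and the probabilities that $v$ is activated at time $3$ differ by
$$\tfrac1{12}\bigl(\mathbf 1[x_a\ne1]-\mathbf 1[x_b=1]-\mathbf 1[x_c=1]\bigr).$$
The probabilities for all other finite times agree. With one or two seeds on the cycle, exactly one cycle vertex is activated at time $1$, and the difference is $0$. With three seeds it is $1/12$.

For the positive part, we change the maps in Lemma 1, following the live-edge construction of [11]. Independently, each vertex $v$ selects at most one *parent*, choosing $u$ with probability $K_{uv}(0,T)$. The map $\varphi_{uv}$ from the parent is defined as before, with $\theta_{uv}$ uniform on $(0,K_{uv}(0,T)]$. All other maps entering $v$ are identically $\infty$. Then $\min_u\varphi_{uv}(x_u)$ has distribution function (8), so Lemmas 1 and 2 hold with the same proofs.

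**Lemma 7.** *For an LT kernel, every $S\subseteq V\setminus\{v\}$ has a $(3,2n)$-expansion.*

*Proof.* Follow parents from $u$ in the network without $v$. Then $y_u^J=y_u^{\{s\}}$, where $s$ is the first member of $J$ encountered, and $y_u^J=\infty$ if there is none.

On each cycle of parent pointers that meets $S$, designate one member of $S$ as a *root*. The *trace* of $u$ is its sequence of ancestors, beginning with $u$. It stops at a root, at a vertex without a parent, or just before a repetition.

For a root $s$, put $B_s=\emptyset$. For any other $s\in S$, let $B_s$ consist of the next member of $S$ on the trace of $s$ and the root ending that trace, whenever these exist. Thus $|B_s|\le2$. We claim that
$$g(y_u^S)=\sum_{s\in S}\Bigl(g\bigl(y_u^{B_s\cup\{s\}}\bigr)-g\bigl(y_u^{B_s}\bigr)\Bigr),$$
which proves the lemma.

Suppose that $s$ is not on the trace of $u$. Then either $s$ is not an ancestor of $u$, or it is reached only after a root. In the second case, $s$ lies on the cycle of that root, so the root belongs to $B_s$. In both cases the term for $s$ vanishes.

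Let $s_1,\dots,s_\ell$ be the members of $S$ on the trace of $u$, in order. If $\ell=0$, both sides are zero. Otherwise $B_{s_\ell}=\emptyset$, because a trace without a root cannot enter a cycle that meets $S$. For $j<\ell$, the term for $s_j$ is $g(y_u^{\{s_j\}})-g(y_u^{\{s_{j+1}\}})$. The sum telescopes to $g(y_u^{\{s_1\}})=g(y_u^S)$. ∎

*Proof of Theorem 3.* By (8), the signed measure $P_v(\cdot\mid y)-\hat P_v(\cdot\mid y)$ is a sum over $u$ of functions of $y_u$ that vanish at $\infty$. An expansion therefore applies to it directly. So Lemma 4 holds, with the stronger bound $\min\{1,W\delta\}$.

In Lemma 5, use the entries of the LT kernel as the parameters $w$. They range over a polytope containing the true value $w^*$. Let $\tilde P_w$ be the mixture of $P_w$, with weight $1-\eta$, and the uniform law on $\{1,\dots,T,\infty\}$, with weight $\eta$. It is affine in $w$. Hence the loss is convex, is at most $\ln((T+1)/\eta)$, and has partial derivatives $O(T/\eta)$. The rest of that proof is unchanged.

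Now (6) and (7) apply with $r=3$ and $W=2n$. ∎

## 5 Influence Maximization from Logs

Choosing good seeds may be easier than predicting every cascade. We show that about $\sqrt k$ simultaneous seeds suffice for this task, and that TV-IC requires this many when $n$ is large. Let $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$, and note that $\mathrm{OPT}\ge1$.

### 5.1 A Greedy Algorithm Using Small Seed Sets

The algorithm needs only that a *random reverse influence set* exists [19]. This is a random $R\subseteq V$ with $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$ for all $S$. By Lemma 1, we may take $R=\{s:x_u^{\{s\}}<\infty\}$ for a uniform vertex $u$. Such sets also exist for the continuous-time models [16]. The algorithm never samples them.

**Theorem 4.** *Let $1\le r\le k$, and consider a model that has random reverse influence sets. From the final sizes of $\mathrm{poly}(n^r,1/\epsilon)$ cascades, with prescribed seed sets of size at most $r$, Algorithm 1 finds $k$ seeds $A$ such that, with probability at least $1-\epsilon$,*
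$$\sigma(A)\ge\bigl(1-e^{-r^2/(4k)}\bigr)(1-1/e-\epsilon)\,\mathrm{OPT}.$$
*Its running time is polynomial in $n^r$ and $1/\epsilon$.*

*Algorithm Description.* Put $d=\lfloor(r-1)/2\rfloor$ and $\rho=1-e^{-(d+1)^2/k}$. Since $d+1\ge r/2$, we have $\rho\ge1-e^{-r^2/(4k)}$.

**Lemma 8.** *There is an explicit polynomial $Q\ge0$ of degree at most $2d$ with $Q(0)=1$ and $\sum_{j=0}^{k-1}Q(j)\le1/\rho$.*

*Proof.* Let $\pi_0,\dots,\pi_{k-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,k-1\}$. These discrete Chebyshev polynomials satisfy [18, Sect. 2.8]
$$\pi_\ell(0)^2=\frac{(2\ell+1)\,((k-1)!)^2}{(k+\ell)!\,(k-1-\ell)!}.$$
The right-hand side equals $a_\ell-a_{\ell+1}$, where $a_\ell=\prod_{j=1}^{\ell}\frac{k-j}{k+j-1}$. Hence $\kappa:=\sum_{\ell\le d}\pi_\ell(0)^2=1-a_{d+1}$.

The $j$-th factor of the product is $(1-z)/(1+z)$ with $z=(2j-1)/(2k-1)$, so it is at most $e^{-2z}\le e^{-(2j-1)/k}$. Thus $\kappa\ge\rho$. Take $Q=\bigl(\kappa^{-1}\sum_{\ell\le d}\pi_\ell(0)\pi_\ell\bigr)^2$. By orthonormality, $\sum_jQ(j)=1/\kappa$. ∎

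For $|A|<k$ and $s\notin A$, define the *surrogate gain*
$$G(s\mid A)=n\,\mathbb E\bigl[\mathbf 1[s\in R]\;Q(|R\cap A|)\bigr].$$
Let $\Delta$ denote the forward difference. Newton's formula gives $Q(|R\cap A|)=\sum_{I\subseteq R\cap A}\Delta^{|I|}Q(0)$. By inclusion–exclusion,
$$G(s\mid A)=\sum_{I\subseteq A,\ |I|\le2d}\Delta^{|I|}Q(0)\sum_{\emptyset\ne J\subseteq I\cup\{s\}}(-1)^{|J|+1}\sigma(J).\tag{9}$$
Only sets of size at most $r$ occur in (9).

---

**Algorithm 1.** Greedy selection from small seed sets.

1. Estimate $\sigma(J)$ by an empirical mean for every $J$ with $|J|\le r$.
2. Set $A\leftarrow\emptyset$.
3. While $|A|<k$, add to $A$ a vertex $s\notin A$ maximizing the estimate of (9).
4. Return $A$.

---

*Proof of Theorem 4.* For $j<k$ we have $|\Delta^jQ(0)|\le2^j/\rho\le2^{j+1}k$. So the coefficients in (9) have absolute sum $n^{O(r)}$. By Hoeffding's inequality, $\mathrm{poly}(n^r,1/\epsilon)$ cascades make all estimated gains accurate within $\epsilon/(2k)$, with probability at least $1-\epsilon$.

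Let $A_i$ consist of the first $i$ selected vertices, and let $\Gamma_i$ be the sum of their surrogate gains. Since $Q\ge0$ and $Q(0)=1$, each surrogate gain is at least the true marginal gain. Hence $\Gamma_i\ge\sigma(A_i)$, and submodularity of $\sigma$ gives
$$\Gamma_{i+1}-\Gamma_i\ge\frac{\mathrm{OPT}-\sigma(A_i)-\epsilon}{k}\ge\frac{\mathrm{OPT}-\Gamma_i-\epsilon}{k}.$$
Therefore $\Gamma_k\ge(1-1/e-\epsilon)\mathrm{OPT}$. On the other hand,
$$\Gamma_k=n\,\mathbb E\sum_{j=0}^{|R\cap A_k|-1}Q(j)\le\sigma(A_k)/\rho.$$
The two bounds prove the theorem. ∎

### 5.2 A Matching Lower Bound Under the TV-IC Model

**Theorem 5.** *There is an absolute constant $c$ such that the following holds for all integers $r\ge1$, $2\le h\le k$, $T\ge2$ and $n\ge(kh^r)^c$. Suppose that an algorithm selects a set $A$ of at most $k$ seeds, using $r$-seed experiments or a log of length at most $n^{r/2}$. Then on some $n$-vertex TV-IC instance with unit delays,*
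$$\mathbb E\,\sigma(A)\le\frac{17r^2}{h}\,\mathrm{OPT}.$$

Take $h=k$. For $r\le k$ and $n\ge k^{c(r+1)}$, Theorems 4 and 5 show that the optimal ratio from $r$-seed experiments is $\Theta(\min\{1,r^2/k\})$. In particular, any number of single-seed cascades gives only $\Theta(1/k)$.

The proof hides one good group of seeds among $h$ groups. Let $C$ be the disjoint union of groups $C_1,\dots,C_h$, each of size $h$.

**Lemma 9.** *There are nonnegative weights $\mu_1,\dots,\mu_h$ on a common family $\mathcal R$ of at most $2h^{2r+1}$ subsets of $C$ such that:*

1. *$\mu_i[J]$ does not depend on $i$ when $|J|\le r$;*
2. *$|J\cap C_i|\le\mu_i[J]\le|J\cap C_i|+4r^2$ for every $J\subseteq C$.*

*Proof.* Let $z_j=(1-\cos(j\pi/r))/2$ for $0\le j\le r$. Differentiating the Lagrange interpolation formula gives numbers $b_j$ such that
$$g'(0)=\sum_jb_j\,g(z_j)$$
for every polynomial $g$ of degree at most $r$. Since $0=z_0<\dots<z_r$, the sign of $b_j$ is $(-1)^{j+1}$. The Chebyshev polynomial $g(z)=\cos(r\arccos(1-2z))$ has $g(z_j)=(-1)^j$ and $g'(0)=-2r^2$. Hence $\sum_j|b_j|=2r^2$.

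Let $\xi$ be uniform on $\{-1,1\}^h$, and let $U_\xi$ be the union of the groups $C_l$ with $\xi_l=1$. Let $\mathcal L_{\xi,z}$ be the law of a subset of $U_\xi$ that contains each element independently with probability $z$. Define
$$\nu_i=2\sum_j\mathbb E_\xi\bigl[(|b_j|-\xi_ib_j)\,\mathcal L_{\xi,z_j}\bigr].$$
This is a nonnegative measure of total mass $4r^2$.

For $|J|\le r$, the function $z\mapsto\mathcal L_{\xi,z}[J]=1-(1-z)^{|J\cap U_\xi|}$ is a polynomial of degree at most $r$, with derivative $|J\cap U_\xi|$ at $0$. Also $2\,\mathbb E[\xi_i|J\cap U_\xi|]=|J\cap C_i|$. Therefore
$$\nu_i[J]+|J\cap C_i|=2\sum_j|b_j|\,\mathbb E_\xi\,\mathcal L_{\xi,z_j}[J],$$
and the right-hand side does not depend on $i$.

By Carathéodory's theorem for cones, we may replace $\nu_i$ by a nonnegative measure on at most $h^{2r}+1$ sets, preserving its total mass and all values $\nu_i[J]$ with $|J|\le r$. Obtain $\mu_i$ by adding weight $1$ to each singleton of $C_i$. Both properties follow. The supports together contain at most $h(h^{2r}+1)+h^2\le2h^{2r+1}$ sets. ∎

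*Proof of Theorem 5.* Take $\ell=\lfloor k/h\rfloor$ disjoint copies of $C$, so that $\ell h\le k\le2\ell h$. Over each copy, build $2h^2$ blocks with $h|\mathcal R|$ targets each. In instance $i$, every block has weights $\mu_i/h$. The number of targets is $Z=2\ell h^3|\mathcal R|$, and the number of vertices is at most $kh^{O(r)}$. For sufficiently large $c$, we can pad these instances as in Lemma 6, and $kn^{-1/4}\le1/h$.

Let $C_i^*$ be the union of the copies of $C_i$. In instance $i$, seeding $C_i^*$ shows that $\mathrm{OPT}\ge(1-1/e)Z$.

Now let $|A|\le k$. Each of the following contributes at most $Z/h$ to $\sigma(A)$:

- the at most $k$ seeds;
- the $2\ell h^2|\mathcal R|$ relays;
- the at most $kh|\mathcal R|$ targets in blocks with a seeded relay;
- the targets activated by dummies, at most $kn^{-1/4}Z$ in expectation.

For the remaining targets, use Example 2, Lemma 9 and $1-e^{-z}\le z$. In instance $i$, this gives
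$$\frac{\sigma(A)}Z\le\frac{4+4r^2}h+\frac{|A\cap C_i^*|}{\ell h}.$$
The sets $C_i^*$ are disjoint, so the last term averages at most $2/h$ over $i$. For every fixed $A$, the average of $\sigma(A)/\mathrm{OPT}$ over the instances is thus at most
$$\frac{4r^2+6}{(1-1/e)h}\le\frac{16r^2}{h}.$$
By Lemma 6, the runs of the algorithm can be coupled to return the same $A$ in all instances, except with probability $n^{-1/2}\le1/h$. So some instance and labeling have expected ratio at most $17r^2/h$. ∎

**Corollary 1.** *Fix $0<\alpha<1-1/e$. Let $k$ be sufficiently large in terms of $\alpha$, with $k\le n^{1/(2c)}$, and let $2\le T\le n^{O(1)}$. The least length $N$ of a log from which expected ratio $\alpha$ is attainable under TV-IC satisfies*
$$n^{\Omega(\min\{\sqrt k,\ \log n/\log\log n\})}\le N\le n^{O(\min\{\sqrt k,\ \log n\})}.$$

*Proof.* Theorem 4 with $r=O(\sqrt k)$ gives one upper bound. For the other, apply Theorem 1 with accuracy $\epsilon/n$, for a small constant $\epsilon$. The spread of the learned kernel is then within $\epsilon$ of $\sigma$ on all sets of size at most $k$. By Lemma 1, this spread is monotone and submodular and can be estimated by simulation. So the usual greedy algorithm applies.

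For the lower bound, let $r$ be a sufficiently small constant multiple of $\min\{\sqrt k,\log n/\log\log n\}$, rounded down, and let $h=\lceil18r^2/\alpha\rceil$. Then $h\le k$ and $h^r\le n^{1/(2c)}$, so Theorem 5 applies. ∎

## 6 Other Kinds of Logs

### 6.1 Continuous Time

Consider the continuous-time models of [16], observed during the interval $[0,1]$. Assume that, for a known $L\ge1$, every delay density satisfies
$$\|f_e(\cdot)-f_e(\cdot-z)\|_1\le Lz\quad\text{for all }z>0.$$
This holds if $f_e$ has total variation at most $L$ on $\mathbb R$. The decay functions may be arbitrary nonincreasing functions.

**Corollary 2.** *Under this assumption, the algorithms of Theorems 1 and 3 learn the laws of the cascades rounded up to multiples of $1/T$, for a suitable $T$. In particular, they learn the laws of the set active at time $1$. The log length and the running time are polynomial in $n^r$, $L$ and $1/\epsilon$, where $r$ is as in Theorem 1 for TV-IC and $r=3$ for TV-LT.*

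*Proof.* Modify the process so that each activated vertex waits until the next multiple of $1/T$ before sending. The rounded times of the modified process follow the kernel
$$K_e(i,t)=\int_0^{(t-i)/T}f_e(z)\,p_e(i/T+z)\,dz\qquad(i<t),$$
with $q_e$ in place of $p_e$ for TV-LT.

Waiting changes the law of the arrival time on an edge by at most $L/T$. Couple the arrival times edge by edge, and use the same coins or thresholds. The two processes then agree except with probability $n^2L/T$, for every seed set.

Take $T=\lceil n^2L/\eta\rceil$ and use the last statement of Lemma 5. Condition (7) can be met with $1/\eta$ polynomial in $n^r$, $1/\epsilon$ and $\log L$. Returning to the original process adds at most $\eta$ to the error, which is absorbed by running the algorithm with $\epsilon/2$. ∎

### 6.2 Attributed Logs

Call a discrete-time TV-IC cascade *attributed* if it also lists, for each activated non-seed $v$, all in-neighbors whose attempts succeed at time $x_v$.

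**Proposition 1.** *The TV-IC model can be $(n,\epsilon)$-learned from $\mathrm{poly}(n,T,1/\epsilon)$ attributed single-seed cascades.*

*Proof.* For $i<t\le T$, say that the *trial* $\tau=(u,v,i,t)$ occurs if $x_u=i$ and $x_v\ge t$. Given the past, the trials of step $t$ succeed independently, with probabilities
$$h_\tau=\frac{K_{uv}(i,t)-K_{uv}(i,t-1)}{1-K_{uv}(i,t-1)}.$$
An attributed cascade reveals the outcome of every trial that occurs.

Let $m_\tau$ be the sum, over all single seeds, of the probability that $\tau$ occurs. By Lemma 1, if $\tau$ occurs under $S$, then it occurs under $\{s\}$ for some $s\in S$. So it has probability at most $m_\tau\le n$ under every $S$. By a step-by-step coupling, using estimates $\hat h_\tau$ changes each $\mathcal D_S$ by at most $\sum_\tau m_\tau|h_\tau-\hat h_\tau|$, where the sum is over trials with $m_\tau>0$.

Run $N$ cascades from each single seed and use the empirical success frequencies, with $\hat h_\tau=0$ if $\tau$ never occurs. The number of occurrences of $\tau$ is a sum of independent indicators with mean $Nm_\tau$. Hence $\mathbb E|h_\tau-\hat h_\tau|=O((Nm_\tau)^{-1/2})$. The error bound has expectation $O(n^2T^2\sqrt{n/N})$, and Markov's inequality completes the proof. ∎

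## 7 Conclusions

We determined, up to a constant factor in the exponent, how many timestamped cascades a log needs for learning time-decaying influence in discrete time with a polynomial horizon. The answer is $n^{\Theta(\min\{k,\log n\})}$ for TV-IC and polynomial for TV-LT. For TV-IC on large networks, experiments with $r$ seeds give the optimal ratio $\Theta(\min\{1,r^2/k\})$ for choosing $k$ seeds. Recording who activated whom removes these obstacles.

Three questions remain. The exponents in Corollary 1 differ by a factor of up to $\log\log n$ when $k$ exceeds $(\log n/\log\log n)^2$. We do not know whether the assumption on the delay densities in Corollary 2 can be dropped. Finally, our lower bounds use directed networks in which different edges decay at different rates, so undirected networks or a common decay profile may allow shorter logs.

## References

1. Abrahao, B., Chierichetti, F., Kleinberg, R., Panconesi, A.: Trace complexity of network inference. In: KDD (2013)
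2. Balkanski, E., Rubinstein, A., Singer, Y.: The limitations of optimization from samples. In: STOC (2017)
3. Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: SODA (2014)
4. Chen, W., Sun, X., Zhang, J., Zhang, Z.: Network inference and influence maximization from samples. In: ICML (2021). Extended version: arXiv:2106.03403
5. Daneshmand, H., Gomez-Rodriguez, M., Song, L., Schölkopf, B.: Estimating diffusion network structures: recovery conditions, sample complexity & soft-thresholding algorithm. In: ICML (2014)
6. Downie, A., Gharesifard, B., Smith, S.L.: Submodular maximization with limited function access. arXiv:2201.00724 (2022)
7. Goaoc, X., Matoušek, J., Paták, P., Safernová, Z., Tancer, M.: Simplifying inclusion–exclusion formulas. Comb. Probab. Comput. **24** (2015)
8. Gomez-Rodriguez, M., Balduzzi, D., Schölkopf, B.: Uncovering the temporal dynamics of diffusion networks. In: ICML (2011)
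9. Goyal, A., Bonchi, F., Lakshmanan, L.V.S.: Learning influence probabilities in social networks. In: WSDM (2010)
10. Kahn, J., Linial, N., Samorodnitsky, A.: Inclusion-exclusion: exact and approximate. Combinatorica **16** (1996)
11. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
12. Linial, N., Nisan, N.: Approximate inclusion-exclusion. Combinatorica **10** (1990)
13. Narasimhan, H., Parkes, D.C., Singer, Y.: Learnability of influence in networks. In: NIPS (2015)
14. Nemhauser, G., Wolsey, L., Fisher, M.: An analysis of approximations for maximizing submodular set functions—I. Math. Program. **14** (1978)
15. Netrapalli, P., Sanghavi, S.: Learning the graph of epidemic cascades. In: SIGMETRICS (2012)
16. Ohsaka, N., Yamaguchi, Y., Kakimura, N., Kawarabayashi, K.: Maximizing time-decaying influence in social networks. In: ECML PKDD (2016)
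17. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)
18. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society (1975)
19. Tang, Y., Shi, Y., Xiao, X.: Influence maximization in near-linear time: a martingale approach. In: SIGMOD (2015)
20. Wigderson, A., Yehudayoff, A.: Population recovery and partial identification. In: FOCS (2012)
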